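# Uniform Sparsity Pattern Recovery by Maximum Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reeves and Gastpar found the sampling rate at which the maximum correlation estimator recovers all but a fraction $\alpha$ of a sparsity pattern, when the signal is chosen independently of a Gaussian sampling matrix. We ask what rate is needed for one such matrix to serve every signal whose nonzero magnitudes lie between given bounds. We determine this rate, with its constant, to leading order as the sparsity rate tends to zero. For $\alpha\le 1/2$ there is a finite critical signal-to-noise ratio above which the leading term has a closed form and does not depend on the noise. We also find the sharp threshold for a vanishing fraction of errors, including perfect recovery.

## 1 Introduction

Suppose that a vector $x\in\mathbb R^n$ with $k$ nonzero entries is observed through $m$ noisy samples $Y=Ax+W$. The maximum correlation (MC) estimator declares the support to be the positions of the $k$ largest magnitudes in $A^TY$. Fletcher, Rangan and Goyal [2] analyzed it for perfect recovery. Reeves and Gastpar [1, 3] found its exact sampling rate when $A$ is Gaussian, $k=\Omega n$, and $\alpha k$ errors are allowed.

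Theorem 2 of [1] treats the worst signal whose nonzero entries satisfy $B\le x_i^2\le C$. That signal is chosen before the matrix is drawn. A sampling device, however, keeps its matrix, so it is natural to ask about the worst signal for that matrix.

Earlier work addresses the order of magnitude. Worst-case and average-case thresholding are compared through coherence in [4]. Without noise, a routine restricted isometry argument [5] shows that $O((C/B)k^2\log(n/k)/h)$ samples keep the number of errors below $h$ for all signals. Garg, Kleinberg and Peng [6] show that linear readout of all sparse vectors takes about $k^2$ samples, up to logarithms, even with designed matrices. Chen, Li, Tian and Zhu [7] prove a lower bound of order $k^2$ for any estimator when both signal and noise depend on a Gaussian matrix. They also study our model, in which only the signal does, and bound the false alarms of thresholding by $O(k)$. To our knowledge, the sharp threshold for uniform MC recovery has not been determined.

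This paper determines it in the two regimes of Table 1. At small sparsity rates, uniformity costs asymptotically nothing as the signal-to-noise ratio (SNR) tends to zero. At high SNR and small $\alpha$ it costs a factor of about $2/\alpha$. The dependence on SNR also changes form. The rate in [1] approaches its floor only as the SNR tends to infinity. For $\alpha\le1/2$, the leading term of the uniform rate reaches its floor at a finite SNR, which is about $5.83\,\alpha$ for small $\alpha$.

| | Perfect recovery | Approximate recovery |
|---|---|---|
| Signal chosen before $A$ | $O(k\log n)$ [2] | $\dfrac{2P}{B}\,k\log\dfrac nk$ [1] |
| All signals, restricted isometry | $O\big(k^2\log\frac nk\big)$ | $O\big(\frac k\alpha\log\frac nk\big)$ |
| All signals, sharp (this paper) | $\dfrac{4C}{B}\,k^2\log\dfrac nk$ | $\dfrac{2(1+\alpha)}{\log\frac{2P}{2P-\alpha B}}\,k\log\dfrac nk$ |

Table 1: Samples needed by MC estimation with a Gaussian matrix at high SNR, to leading order for large $k$ and small $k/n$. Here $P=\alpha B+(1-\alpha)C$ and $\alpha\le1/2$.

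The proof identifies the joint correlations that three disjoint groups of columns can have. One direction is a Wishart union bound, as in [8]. Sharp results on Wishart submatrices of fixed or slowly growing size appear in [9, 10], but we need size proportional to $n$. The other direction is an analogue of the mutual covering lemma [11] for the sectioned codebooks of sparse regression codes [12]. It borrows a divergence estimate from channel resolvability [13] and a concentration argument of Frieze [14].

## 2 Problem Formulation

### 2.1 Notation

For an index set $S$, we write $x_S$ for the restriction of a vector, padded with zeros where needed. We write $A_S$ for a column submatrix, and $\Sigma_S$ for a principal submatrix of a covariance matrix. Matrix norms are operator norms, logarithms are natural, and $Q$ is the standard Gaussian tail function. For positive definite $\Sigma$, let
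$$D(\Sigma)=\tfrac12\big[\operatorname{tr}(\Sigma-I)-\log\det\Sigma\big].$$
This is the divergence of $\mathcal N(0,\Sigma)$ from $\mathcal N(0,I)$.

### 2.2 Uniform Sampling Rate and Distortion

The entries of $A$ are i.i.d. $\mathcal N(0,1/n)$, and $W\sim\mathcal N(0,I_m)$ is independent of $A$. Let $\mathcal X$ be the set of vectors with exactly $k$ nonzero entries, each satisfying $B\le x_i^2\le C$. Put
$$\Omega=k/n,\qquad \beta=\Omega B,\qquad \kappa=\Omega C .$$
The SNR $\|x\|^2/n$ then lies in $[\beta,\kappa]$. We hold $0<\beta\le\kappa<\infty$ fixed as $n$ and $\Omega$ vary.

Let $K$ be the support of $x$, and let $d$ be the number of its elements missed by the MC estimate. This is also the number of false alarms. The maximal error probability of a matrix is
$$P_{\max}(\alpha\mid A)=\sup_{x\in\mathcal X}\mathbb P_W(d>\alpha k).$$
A rate $\rho=m/n$ is *uniformly achievable* if $\mathbb E\,P_{\max}(\alpha\mid A)\to0$ as $n\to\infty$ with $\Omega$ fixed. Let $\rho_U(\alpha)$ be the infimum of these rates. Moving the supremum outside the expectation gives the function $\rho_{MC}(\alpha)$ of [1], so $\rho_U\ge\rho_{MC}$.

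### 2.3 The Covariance Region

An error involves three groups of indices: the missed indices $t$, the false alarms $f$, and the rest of the support $u$. Their sizes relative to $k$ are $p_t=p_f=\alpha$ and $p_u=1-\alpha$. For $3\times3$ matrices indexed by $(t,f,u)$, define
$$\mathcal K(r)=\Big\{\Sigma\succ0:\ D(\Sigma_J)\le r\sum_{j\in J}p_j\ \text{ for all nonempty }J\subseteq\{t,f,u\}\Big\}.$$
This set is compact and convex, contains $I$, and is invariant under changing the sign of a coordinate.

With $a=\big(\sqrt{\alpha\beta},\,0,\,\sqrt{(1-\alpha)\kappa}\big)^T$, consider the conditions
$$(\Sigma a)_t\le(\Sigma a)_f,\tag{1}$$
$$(\Sigma a)_t\le\sqrt{2\alpha r\,(1+a^T\Sigma a)}.\tag{2}$$
Let $r_1$ be the least $r$ for which some $\Sigma\in\mathcal K(r)$ satisfies (1), and define $r_2$ in the same way from (2). Both are positive and finite. For each $r$, these are convex feasibility problems.

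## 3 Results

The first result concerns a fixed fraction of errors.

**Theorem 1.** *For every $\alpha\in(0,1)$ and $0<\beta\le\kappa<\infty$,*
$$\lim_{\Omega\to0}\frac{\rho_U(\alpha)}{\Omega\log(1/\Omega)}=\frac1{\min(r_1,r_2)}.$$

The two conditions describe two ways to fail. In (1), the support and the false alarms are selected together, and the noise plays no part. Accordingly, $r_1$ depends only on $\alpha$ and $C/B$. In (2), the support is selected to weaken some of its own correlations, and false alarms arise by chance. The next result identifies which mechanism dominates.

**Corollary 1 (Saturation at Finite SNR).** *Fix $\alpha\in(0,1/2]$ and $C/B$, and let $P=\alpha B+(1-\alpha)C$. There is $\kappa_c\in(0,\infty)$ such that*
$$\lim_{\Omega\to0}\frac{\rho_U(\alpha)}{\Omega\log(1/\Omega)}=\frac{2(1+\alpha)}{\log\dfrac{2P}{2P-\alpha B}}\qquad\text{for all }\kappa>\kappa_c,\tag{3}$$
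*while the limit is strictly larger for $\kappa<\kappa_c$. As $\alpha\to0$ with $C/B$ fixed, $\kappa_c\sim(3+2\sqrt2)\,\alpha$.*

The second theorem concerns a vanishing fraction of errors and allows both linear and sublinear sparsity. Let $w$ be the expected sum of the $k$ largest magnitudes among $n$ independent standard Gaussians.

**Theorem 2 (Few Errors).** *Let $k\to\infty$ with $k\le n/2$ and $\beta,\kappa$ fixed. Let $h=o(k)$ be a positive integer, and suppose that*
$$m\sim\lambda\,\frac{2C}{B}\,\frac{w^2}{h}\qquad\text{for some }\lambda\in(0,\infty).$$
*If $\lambda>1$, then with probability tending to one, $d<h$ for all $x\in\mathcal X$ simultaneously. If $\lambda<1$, then a signal in $\mathcal X$, computed from $A$ by two matrix-vector products and a sort, has $d\ge h$ with probability tending to one.*

Taking $h=1$ and using $w\sim k\sqrt{2\log(n/k)}$ for $k=o(n)$ gives the following.

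**Corollary 2 (Perfect Recovery).** *If $k\to\infty$ and $k=o(n)$, the threshold for uniform perfect recovery, in the sense of Theorem 2, is $4(C/B)\,k^2\log(n/k)$.*

## 4 Illustration of Results

As $\Omega\to0$, Theorem 2 of [1] gives
$$\rho_{MC}(\alpha)\sim\frac{2(1+\Omega P)}{\Omega B}\,\Omega\log(1/\Omega).$$
This is the threshold obtained from (2) by allowing only $\Sigma=I$. If the SNR tends to zero with $\alpha$ and $C/B$ fixed, then $r_2\le\beta/2\to0$ and $\mathcal K(r_2)$ shrinks to $\{I\}$. Hence $r_2\sim\beta/2$, and the leading terms of the two rates have ratio tending to one. Table 2 compares them at high SNR.

| $\alpha$ | $\rho_{MC}$, $C=B$ | $\rho_U$, $C=B$ | $\rho_{MC}$, $C=2B$ | $\rho_U$, $C=2B$ |
|---|---|---|---|---|
| 0.5 | 2 | 10.4 | 3 | 16.5 |
| 0.2 | 2 | 22.8 | 3.6 | 42.0 |
| 0.1 | 2 | 42.9 | 3.8 | 82.5 |
| 0.01 | 2 | 403 | 3.98 | 803 |

Table 2: Limiting coefficients of $\Omega\log(1/\Omega)$ at high SNR.

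For small $\alpha$, the coefficient in (3) is asymptotic to $4C/(\alpha B)$, which matches the formula of Theorem 2 with $h=\alpha k$. We do not determine $\rho_U$ exactly when $\Omega$ and $\alpha$ are both fixed.

## 5 Proofs

Let $G=\sqrt n\,A$, with columns $g_i$, and let $z=\sqrt\Omega\,x$. Then $z_i^2\in[\beta,\kappa]$ on $K$, and $Y=Gz/\sqrt k+W$. The estimator ranks the magnitudes of
$$Z=\frac{\sqrt k}{m}G^TY=V+N,\qquad V=\frac{G^TGz}{m},\qquad N=\frac{\sqrt k}{m}G^TW.$$
We use the standard Gaussian concentration, operator norm and sample covariance bounds of [15].

In Sections 5.1 and 5.2, put $L=\log(1/\Omega)$ and $r=kL/m$, with $r$ in a fixed compact subset of $(0,\infty)$. There, "w.h.p." means that for every sufficiently small $\Omega$, the probability tends to one as $n\to\infty$. Constants in $O(\cdot)$ do not depend on $\Omega$, $n$ or $\varepsilon$ unless indicated. Union bounds give, w.h.p.,
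$$\max_{|S|\le2k}\|G_S\|=O(\sqrt m),\qquad\|G\|\le3\sqrt n,\qquad\max_i\|g_i\|^2\le2m.\tag{4}$$

### 5.1 Three Lemmas

**Lemma 1 (Packing).** *Fix $r'>r$ and $\varepsilon>0$. W.h.p., for all unit vectors $v_t,v_f,v_u$ with disjoint supports of respective sizes at most $p_jk+1$, the matrix $\hat\Sigma=(\langle Gv_i,Gv_j\rangle/m)_{ij}$ lies within $\varepsilon$ of $\mathcal K(r')$.*

*Proof.* Take a $\delta$-net of the unit sphere on each support. By (4), passing to net points changes $\hat\Sigma$ by $O(\delta)$.

Fix $J$ and let $p=\sum_{j\in J}p_j$. The number of choices of net points $(v_j)_{j\in J}$ is at most
$$\exp\big(pkL+O_\delta(k)\big)=\exp\big(mpr+O_\delta(m/L)\big).$$
For each choice, $\hat\Sigma_J$ is the sample covariance of $m$ standard Gaussian vectors. Its Cramér rate function is $D$, so
$$\mathbb P\big(D(\hat\Sigma_J)\ge pr'\big)\le e^{-mpr'+o(m)}.$$
A union bound finishes the proof. ∎

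**Lemma 2 (Covering).** *Fix $\Sigma\in\mathcal K(r)$ and $\varepsilon>0$. Let $k_t=k_f=\lceil\alpha k\rceil$ and $k_u=k-k_t$. W.h.p., there are disjoint sets $S_t,S_f,S_u$ of these sizes among the first $n/2$ indices such that*
$$\|G_S^TG_S/m-\Gamma\|\le\varepsilon,\qquad\Gamma=I+E(\Sigma-I)E^T.$$
*Here $S$ is their union, and $E$ is the $|S|\times3$ matrix with columns $\mathbf 1_{S_j}/\sqrt{k_j}$.*

*Proof.* Let $s=k+k_t$. Among the first $n/2$ indices, form $s$ disjoint sections of size $M=\lfloor n/(2s)\rfloor$, so that $\log M=L-O(1)$. Assign $k_j$ sections to group $j$. A selection $\sigma\in[M]^s$ picks one column from each section.

Let $\mathbb P_0$ be the law of $G$. Define $\mathbb P_1$ by drawing $\sigma$ uniformly and replacing $G_\sigma$ by a matrix with i.i.d. $\mathcal N(0,\Gamma)$ rows. For $H\subseteq[s]$, let $\Lambda_H$ be the likelihood ratio of $\mathcal N(0,\Gamma_H)^{\otimes m}$ to the standard Gaussian law, evaluated on the selected columns in the sections $H$. Then
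$$\frac{d\mathbb P_1}{d\mathbb P_0}=M^{-s}\sum_{\sigma'}\Lambda_{[s]}(G_{\sigma'}).$$

Under $\mathbb P_1$, condition on $\sigma$ and $G_\sigma$. A term whose selection agrees with $\sigma$ exactly on $H$ has conditional mean $\Lambda_H(G_\sigma)$. There are at most $M^{s-|H|}$ such terms. Jensen's inequality gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le s\log2+\mathbb E_1\max_H\big[\log\Lambda_H(G_\sigma)-|H|\log M\big].\tag{5}$$

We first bound the means $\mathbb E_1\log\Lambda_H=mD(\Gamma_H)$. Suppose that $H$ contains a fraction $\theta_j$ of group $j$. With $\Theta=\operatorname{diag}(\theta)$ and $\Delta=\Sigma-I$,
$$D(\Gamma_H)=\tfrac12\big[\operatorname{tr}\Theta\Delta-\log\det(I+\Theta\Delta)\big].$$
The determinant is positive on $[0,1]^3$ and affine in each $\theta_j$. Hence $D(\Gamma_H)-r\sum_j\theta_jp_j$ is convex in each $\theta_j$. It is nonpositive at the corners of the cube because $\Sigma\in\mathcal K(r)$, so it is nonpositive throughout. Therefore
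$$\mathbb E_1\log\Lambda_H\le kL\sum_j\theta_jp_j\le|H|\log M+O(k).$$

Next, $\Gamma_H-I$ has rank at most three and bounded norm. The centered variable $\log\Lambda_H-\mathbb E_1\log\Lambda_H$ is thus a combination, with bounded coefficients, of at most three independent centered $\chi^2_m$ variables. Its log moment generating function at small $\mu$ is $O(\mu^2m)$. Taking $\mu=\sqrt{k/m}$ bounds the expected maximum over the $2^s$ sets by $O(\sqrt{km})$. So the right side of (5) is $O(m/\sqrt L)$.

Let $\mathcal E$ be the set of matrices for which some selection satisfies $\|G_\sigma^TG_\sigma/m-\Gamma\|\le\varepsilon/2$. Under $\mathbb P_1$, the planted selection has error $O(\sqrt{s/m})=O(L^{-1/2})$ w.h.p., so $\mathbb P_1(\mathcal E)\ge1/2$. The data processing bound
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\mathbb P_1(\mathcal E)\log\frac1{\mathbb P_0(\mathcal E)}-\log2$$
now gives $\mathbb P_0(\mathcal E)\ge e^{-O(m/\sqrt L)}$.

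By Gaussian isoperimetry, $G$ is w.h.p. within Frobenius distance $O(\sqrt m\,L^{-1/4})$ of $\mathcal E$. Such a perturbation changes the normalized Gram matrix of the good selection by $O(L^{-1/4})$, which is less than $\varepsilon/2$. ∎

**Lemma 3 (Noise).** *Fix $\varepsilon>0$ and put $\tau(z)=\sqrt{2r\,(1+\|Gz\|^2/(km))}$. W.h.p., $G$ is such that each of the following has $W$-probability $1-o(1)$, uniformly in $S$ and $z$.*

*(a) For a given set $S$ with $|S|\le2k$, we have $\|N_S\|\le\varepsilon\sqrt k$.*

*(b) For a given signal $z$, all but $\varepsilon k$ indices $i\notin K$ satisfy $|Z_i|\le\max(|V_i|,\tau(z))+\varepsilon$.*

*Proof.* The projection of $W$ onto the span of $G_S$ has norm $O(\sqrt k)$ with probability $1-o(1)$. By (4), $\|N_S\|=O(k/\sqrt m)=O(\sqrt{k/L})$. This proves (a).

For (b), first fix $z$. Let $\varphi$ equal $0$ below $\varepsilon/3$, equal $1$ above $2\varepsilon/3$, and be linear in between. For $i\notin K$, put
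$$\psi_i=\varphi\big(|Z_i|-\max(|V_i|,\tau)\big),\qquad\pi_i=\mathbf 1\{\|g_i\|^2\le2m\}\,\mathbb E_W\psi_i.$$
Given $G_K$, the $\pi_i$ are independent. We bound them in two ways.

First, $\psi_i>0$ forces $|N_i|>\varepsilon/3$. When $\|g_i\|^2\le 2m$, the variance of $N_i$ is at most $2r/L$. Thus $\pi_i\le\Omega^\eta$, where $\eta=\varepsilon^2/(36r)$.

Second, $\psi_i>0$ forces $|Z_i|>\tau$. Given $G_K$ and $W$, the variable $Z_i$ is centered Gaussian with variance $r\|Y\|^2/(mL)$. This variance is $(1+o(1))\tau^2/(2L)$ in $W$-probability, uniformly in $G_K$. Thus
$$\mathbb E[\pi_i\mid G_K]\le2Q(\sqrt{2L})+o(1)\le\Omega/\sqrt L.$$

For small $\Omega$, Chernoff's bound for independent variables in $[0,\Omega^\eta]$ gives
$$\mathbb P\Big(\sum_{i\notin K}\pi_i\ge\varepsilon k/4\Big)\le2^{-\varepsilon k\Omega^{-\eta}/4}.$$
Restrict the nonzero entries of $z$ to a grid of spacing $\Omega$. There are $e^{O(kL)}$ such signals, and $\Omega^{-\eta}\gg L$. So w.h.p. all of them satisfy $\mathbb E_W\sum_i\psi_i\le\varepsilon k/4$.

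By (4), $\sum_i\psi_i$ is an $O_{\Omega,\varepsilon}(\sqrt n)$-Lipschitz function of $W$. It is therefore at most $\varepsilon k/2$ with probability $1-o(1)$, uniformly over grid signals.

Finally, round a general $z$ to the grid. This changes $V$ and $Z$ by a vector of norm at most $\|G\|\|G_K\|\Omega\sqrt k/m=O(\sqrt{\Omega k})$, and it changes $\tau$ by $O(\Omega)$. Only $O(\Omega k/\varepsilon^2)$ coordinates change by more than $\varepsilon/9$, and (b) follows. ∎

### 5.2 Proof of Theorem 1

Write $r_*=\min(r_1,r_2)$.

**Achievability.** Fix $r<r'<r_*$. Let $\mathcal A$ be the set of vectors $a'=(a'_t,0,a'_u)^T$ with
$$\sqrt{\alpha\beta}\le a_t'\le\sqrt{\alpha\kappa},\qquad|a'_u|\le a_u.$$
We claim that for $\Sigma\in\mathcal K(r')$, neither (1) nor (2) holds with $a'\in\mathcal A$ in place of $a$.

If one did, it would still hold after multiplying $a'$ by $a_t/a'_t\le1$. In each condition, the right side minus the left side is convex in $a'_u$, so the condition would then hold at one of $a'_u=\pm a_u$. By the sign symmetry of $\mathcal K(r')$, this contradicts $r'<r_*$. By compactness, there is $\gamma>0$ such that
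$$(\Sigma a')_t\ge\gamma+\max\Big\{(\Sigma a')_f,\ \sqrt{2\alpha r(1+a'^T\Sigma a')}\Big\}\quad\text{on }\mathcal K(r')\times\mathcal A.\tag{6}$$

Take $\varepsilon$ small compared with $\gamma$, and let $G$ satisfy Lemmas 1 and 3. Fix any signal, and let $W$ satisfy Lemma 3 for that signal, with $S=K$.

Suppose that $d>\alpha k$. Choose a set $T$ of $h=\lceil\alpha k\rceil$ missed indices and a set $F$ of $h$ false alarms, and let $U=K\setminus T$. There is a level $\zeta$ with $|Z_i|\le\zeta$ on $T$ and $|Z_i|\ge\zeta$ on $F$. Set
$$v_t=\frac{z_T}{\|z_T\|},\quad v_f=\frac{\operatorname{sign}(V)_F}{\sqrt h},\quad v_u=\frac{z_U}{\|z_U\|},\quad a'=\frac{(\|z_T\|,0,\|z_U\|)^T}{\sqrt k},$$
with $\operatorname{sign}(0)=1$. Then $a'$ is within $o(1)$ of $\mathcal A$. With $\hat\Sigma$ as in Lemma 1,
$$\langle v_j,V\rangle=\sqrt k\,(\hat\Sigma a')_j,\qquad\tau^2=2r(1+a'^T\hat\Sigma a').$$
By that lemma, (6) holds for $\hat\Sigma$ with $\gamma/2$ in place of $\gamma$.

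Put $\ell=(\hat\Sigma a')_t/\sqrt\alpha$, which is $O(1)$. Since $\langle v_t,Z\rangle\le\sqrt h\,\zeta$, Lemma 3(a) gives $\zeta\ge\ell-O(\varepsilon)$. The second term of the maximum in (6) then gives $\zeta>\tau+\varepsilon$. By Lemma 3(b), all but $\varepsilon k$ indices of $F$ therefore satisfy $|V_i|\ge\zeta-\varepsilon\ge\ell-O(\varepsilon)$.

Averaging over $F$ gives $(\hat\Sigma a')_f\ge(\hat\Sigma a')_t-O(\varepsilon)$, which contradicts (6). So the rate $\Omega L/r$ is uniformly achievable for small $\Omega$.

**Converse.** For a fixed signal with $x_i^2=B$ on its support, [1, Theorem 1] (see also [3, Theorem 3]) states that the MC sampling rate is $\mu^2(1+\beta)/B$, where $\mu\ge0$ solves
$$\mathbb P\Big(|\mu+\mathcal N(0,1)|\le Q^{-1}\big(\tfrac{\alpha\Omega}{2(1-\Omega)}\big)\Big)=\alpha.$$
As $\Omega\to0$ we have $\mu^2\sim2L$, so every uniformly achievable rate has $r\le1$. It remains to exclude $r\in[r_*+2\delta,1]$ for each fixed $\delta>0$.

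Take $\Sigma\in\mathcal K(r_*)$ satisfying (1) or (2) at $r_*$. It is interior to $\mathcal K(r_*+\delta)$, so a small perturbation within that set gives
$$(\Sigma a)_t<\max\Big\{(\Sigma a)_f,\ \sqrt{2\alpha(r_*+\delta)(1+a^T\Sigma a)}\Big\}.\tag{7}$$
If $(\Sigma a)_t<0$, move $\Sigma$ toward $I$ until this entry vanishes. We may thus assume that (7) holds with $|(\Sigma a)_t|$ on the left.

Now replace $\alpha$ by a slightly larger $\alpha'$ in (7) and in the definitions of $a$ and $\mathcal K$. The strict inequality persists, and $\Sigma\in\mathcal K(r)$ for every $r\ge r_*+2\delta$.

Apply Lemma 2 with $\alpha'$, choosing the sets as a function of the first $n/2$ columns. Let $z$ equal $\sqrt\beta$ on $S_t$, equal $\sqrt\kappa$ on $S_u$, and vanish elsewhere. Up to rounding, $z_S=\sqrt k\,Ea$. Since $\Gamma E=E\Sigma$, Lemmas 2 and 3(a) give
$$\|Z_S-\sqrt k\,E\Sigma a\|=O(\varepsilon\sqrt k).$$
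Hence, apart from $O(\varepsilon k)$ indices, $Z_i$ is within $\sqrt\varepsilon$ of $(\Sigma a)_j/\sqrt{\alpha'}$ for $i\in S_j$ and $j\in\{t,f\}$.

The last $n/2$ columns are independent of $Y$. Given $Y$, their statistics are i.i.d. centered Gaussians with variance $r\|Y\|^2/(mL)$. Moreover, w.h.p. $\|Y\|^2/m=1+a^T\Sigma a+O(\varepsilon)$. Because $Q((1-\varepsilon)\sqrt{2L})\gg\Omega$, w.h.p. more than $k$ of these statistics exceed
$$\sqrt{2r(1+a^T\Sigma a)}-O(\varepsilon).$$

Take $\varepsilon$ small. Whichever term attains the maximum in (7), there is a level with more than $\alpha k$ support indices strictly below it in magnitude, and more than $\alpha k$ other indices strictly above it. The estimate either omits all of the former or includes all of the latter. So $d>\alpha k$ w.h.p. All bounds are uniform over $r\in[r_*+2\delta,1]$, which completes the proof. ∎

### 5.3 Proof of Corollary 1

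**The value of $r_1$.** Let $q=\alpha B/(2P)$, so that $q\le\alpha/2\le1/4$. Put
$$b=\frac a{\|a\|}=(\sqrt{2q},\,0,\,\sqrt{1-2q})^T,\qquad c=\frac{(-1,1,0)^T}{\sqrt2}.$$
Then $b^Tc=-\sqrt q$, and (1) reads $c^T\Sigma b\ge0$. Define
$$\Sigma^*=I+\frac{\sqrt q\,(bc^T+cb^T)+q\,(bb^T+cc^T)}{1-q}.$$
Its eigenvalues are $1$ and $1\pm\sqrt q$. Direct calculation gives
$$(\Sigma^*)^{-1}=I-\frac{\sqrt q\,(bc^T+cb^T)}{1-q},\qquad c^T\Sigma^*b=0,\qquad D^*:=D(\Sigma^*)=-\tfrac12\log(1-q).$$
Strict convexity of $D$ yields
$$D(\Sigma)\ge D^*+\frac{\sqrt q}{1-q}\,c^T\Sigma b,$$
with equality only at $\Sigma^*$. So $\Sigma^*$ is the unique minimizer of $D$ subject to (1), and $r_1\ge\bar r:=D^*/(1+\alpha)$.

To prove equality, we check the other six constraints defining $\mathcal K(\bar r)$. Write $D_J=D(\Sigma^*_J)$. The diagonal entries of $\Sigma^*-I$ are
$$-\delta,\qquad\frac q{2(1-q)},\qquad\frac{q(1-2q)}{1-q},\qquad\text{where }\delta=\frac{q(3/2-2q)}{1-q}.$$
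The principal minors of $\Sigma^*$ on $tu$, $tf$ and $fu$ are $1-q$, $1-q$ and $1+q$. Using $q/2\le D^*\le q/(2(1-q))$ and $\delta\le3q/2-q^2/2$, we obtain
$$\begin{aligned}
D_{tu}&=D^*-\frac q{4(1-q)}\le\frac{D^*}2\le\bar r,\\
D_{tf}&=D^*-\frac{q(1-2q)}{2(1-q)}\le2qD^*\le2\alpha\bar r,\\
D_{fu}&=\tfrac12\big[\delta-\log(1+q)\big]\le\frac q4\le\bar r.
\end{aligned}$$

For the singletons, note that $\alpha\bar r\ge q^2/(1+2q)$ and $(1-\alpha)\bar r\ge q/6$. The bound $y-\log(1+y)\le y^2/2$ for $y\ge0$ gives $D_f\le q^2/9$ and $D_u\le q^2/4$, which suffice. Finally,
$$D_t\le\frac{\delta^2}{4(1-\delta)}\le\frac{q^2}{1+2q},$$
where the last inequality is equivalent to $(1-4q)(1-2q)(7-8q)\ge0$. Thus $r_1=\bar r$, and $1/r_1$ is the right side of (3).

**The critical SNR.** Let $\kappa_c$ be the supremum of the $\kappa$ for which (2) is feasible at $r=r_1$, with $C/B$ fixed. Taking $\Sigma=I$ shows that $\kappa_c>0$. For $\kappa>\kappa_c$ we have $r_2>r_1$, which gives (3).

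Shrinking $a$ turns (2) into a strict inequality. Also, by convexity, $\Sigma\in\mathcal K(r)$ implies $I+\theta(\Sigma-I)\in\mathcal K(\theta r)$ for $\theta\in[0,1]$. Taking $\theta$ close to one shows that $r_2<r_1$ for $\kappa<\kappa_c$.

Suppose that $\kappa_c=\infty$. By compactness, some $\Sigma\in\mathcal K(r_1)$ satisfies $(\Sigma b)_t\le\sqrt{2\alpha r_1\,b^T\Sigma b}$. Let $\xi\sim\mathcal N(0,\Sigma)$, and replace $\xi_f$ by
$$\sqrt{2\alpha r_1}\,\frac{b^T\xi}{\sqrt{b^T\Sigma b}}+\xi',$$
where $\xi'$ is an independent standard Gaussian. The resulting covariance $\Sigma'$ satisfies (1), and
$$D(\Sigma')=D(\Sigma'_{tu})+\alpha r_1\le(1+\alpha)r_1=D^*.$$
Uniqueness forces $\Sigma'=\Sigma^*$. But $D^*-D_{tu}\ge D^*/2>\alpha r_1$, a contradiction. So $\kappa_c$ is finite.

Lastly, let $\alpha\to0$ with $\kappa=\mu\alpha$ for fixed $\mu>0$. Then $r_1\sim\alpha\beta/(4\kappa)\to0$. Uniformly on $\mathcal K(r_1)$, we have $\Sigma\to I$ and $a^T\Sigma a\to0$.

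The least possible $(t,u)$ entry of $\Sigma$ is $-(1+o(1))\sqrt{2r_1}$. The bound follows from the constraint for $J=\{t,u\}$, and it is attained by changing only that symmetric pair of entries of $I$. After division by $\sqrt{2\alpha r_1}$, the minimum of the left side of (2) therefore tends to $\sqrt{2\mu}-\sqrt\mu$, while the right side tends to $1$. Hence $\kappa_c/\alpha\to(\sqrt2-1)^{-2}=3+2\sqrt2$. ∎

### 5.4 Proof of Theorem 2

The estimates below hold with probability tending to one along the given sequence. Put $\nu=h\log(en/h)$. Since $w^2\asymp k^2\log(en/k)$ and $h=o(k)$,
$$k\nu=o(w^2),\qquad\nu=o(m),\qquad k\log(en/k)=o(m).$$
In particular, $\|G_S^TG_S/m-I\|=o(1)$ uniformly over $|S|\le2k$.

**The case $\lambda>1$.** We need two bounds that are uniform over sets $S$ of size $2h$ and unit vectors $v$ supported on $S$.

First, $|\langle Gv,W\rangle|=O(\sqrt{m\nu})$. Indeed, $G^TW/\|W\|$ is a standard Gaussian vector, and its $2h$ largest magnitudes have Euclidean norm $O(\sqrt\nu)$.

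Second, write $\|\cdot\|_{(k)}$ for the sum of the $k$ largest magnitudes. Then
$$\|G_{S^c}^TGv\|_{(k)}\le(1+o(1))\,w\sqrt m.\tag{8}$$
To see this, condition on $G_S$. The supremum of the left side over $v$ is at most $\|G_S\|\sup_{\|y\|=1}\|\Xi y\|_{(k)}$, where $\Xi$ is an $(n-2h)\times2h$ standard Gaussian matrix. The latter supremum is $\sqrt k$-Lipschitz in $\Xi$, and its mean is at most $w+\sqrt{2hk}$ by the Chevet–Gordon inequality [15]. A union bound over the $e^{O(\nu)}$ sets $S$ adds $O(\sqrt{k\nu})=o(w)$, which proves (8).

Suppose that some signal has $d\ge h$. Let $T$ and $F$ consist of $h$ missed indices and $h$ false alarms, and let $U=K\setminus T$. The unit vector
$$v=\frac1{\sqrt2}\Big(\frac{\operatorname{sign}(Z)_F}{\sqrt h}-\frac{z_T}{\|z_T\|}\Big)$$
satisfies $\langle v,Z\rangle\ge0$, because every magnitude on $F$ is at least every magnitude on $T$. On the other hand,
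$$\begin{aligned}
\langle v,Z\rangle&=\frac{\langle Gv,Gz_T\rangle}m+\frac{\langle Gv,Gz_U\rangle}m+\frac{\sqrt k\,\langle Gv,W\rangle}m\\
&\le-(1-o(1))\sqrt{h\beta/2}+(1+o(1))\,w\sqrt{\kappa/m}+O\big(\sqrt{k\nu/m}\big)\\
&=\sqrt{h\beta/2}\,\big(\lambda^{-1/2}-1+o(1)\big)<0.
\end{aligned}$$
This is a contradiction.

**The case $\lambda<1$.** Fix $\eta\in(0,1)$ with $(1+\eta)\lambda<1$, and let $h'=h+\lfloor\eta h\rfloor$. Fix disjoint sets $T$ and $F$ of size $h'$. Put $S=T\cup F$ and $v=(\mathbf 1_F-\mathbf 1_T)/\sqrt{2h'}$.

Let $U$ consist of the $k-h'$ indices outside $S$ with the largest values of $|\langle g_i,Gv\rangle|$. Define
$$z_i=\sqrt\beta\ \text{ on }T,\qquad z_i=\sqrt\kappa\,\operatorname{sign}\langle g_i,Gv\rangle\ \text{ on }U,$$
and $z_i=0$ elsewhere.

Deleting $O(h)$ terms changes a sum of largest Gaussian magnitudes by $O(\sqrt{h\nu})=o(w)$. The fluctuations of the sum are $O(\sqrt k)=o(w)$. Hence
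$$\ell:=\langle Gv,Gz_U\rangle/m=(1+o(1))\,w\sqrt{\kappa/m}.$$

The matrix $G_S(I-vv^T)$ is independent of $(Gv,G_{S^c})$, and thus of $Gz_U$. Conditionally on $(Gv,G_{S^c})$, the vector $G_S^TGz_U/m-\ell v$ is therefore centered Gaussian. Its coordinate variances are at most $\|Gz_U\|^2/m^2=O(k/m)=o(1)$.

Also, $\|G_S^TGz_T/m-z_T\|$ and $\|N_S\|$ are both $o(\sqrt h)$. Together these give
$$\|Z_S-z_T-\ell v\|=o(\sqrt h).$$

The vector $z_T+\ell v$ equals $\mu$ on $F$ and $\sqrt\beta-\mu$ on $T$, where
$$\mu=\frac{\ell}{\sqrt{2h'}}=(1+o(1))\,\frac{\sqrt\beta}2\sqrt{\frac h{\lambda h'}}.$$
By the choice of $\eta$, the gap $\mu-|\sqrt\beta-\mu|$ exceeds a positive constant.

The number of coordinates of $Z_S$ that differ from these values by more than a third of that constant is at most $\eta h$. Being an integer, it is at most $h'-h$. So at least $h$ indices of $T$ rank strictly below at least $h$ indices of $F$, which forces $d\ge h$. ∎

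## References

[1] G. Reeves and M. Gastpar, "Efficient sparsity pattern recovery."

[2] A. K. Fletcher, S. Rangan, and V. K. Goyal, "Necessary and sufficient conditions on sparsity pattern recovery," arXiv:0804.1839.

[3] G. Reeves and M. Gastpar, "The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing," arXiv:1006.3128.

[4] K. Schnass and P. Vandergheynst, "Average performance analysis for thresholding," *IEEE Signal Processing Letters*, vol. 14, 2007.

[5] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[6] N. Garg, J. Kleinberg, and K. Peng, "How many features can a language model store under the linear representation hypothesis?" arXiv:2602.11246.

[7] Z. Chen, J. Li, K. Tian, and Y. Zhu, "Separating oblivious and adaptive models of variable selection," arXiv:2602.16568.

[8] J. D. Blanchard, C. Cartis, and J. Tanner, "Compressed sensing: How sharp is the restricted isometry property?" arXiv:1004.5026.

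[9] T. T. Cai, T. Jiang, and X. Li, "Asymptotic analysis for extreme eigenvalues of principal minors of random matrices," arXiv:1905.08757.

[10] Z. Dong, T. Jiang, T. Pham, and J. Yao, "Extreme principal minors of Wishart and deformed GOE matrices," arXiv:2608.13154.

[11] A. El Gamal and E. C. van der Meulen, "A proof of Marton's coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inform. Theory*, vol. 27, 1981.

[12] R. Venkataramanan, A. Joseph, and S. Tatikonda, "Lossy compression via sparse linear regression: Performance under minimum-distance encoding," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[13] J. Hou and G. Kramer, "Informational divergence approximations to product distributions," in *Proc. Canadian Workshop on Inform. Theory*, 2013.

[14] A. M. Frieze, "On the independence number of random graphs," *Discrete Mathematics*, vol. 81, 1990.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
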